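\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Gh}{\widehat{\mathbf{G}}}
\newcommand{\Hb}{\bar{\mathbf{H}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\bd}{blkdiag}

\begin{document}
\title{GSVD-Based MIMO-NOMA with Rician Fading: A Uniform Error Bound of Optimal Order for the Mean Distribution of the Generalized Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Precoding by the generalized singular value decomposition (GSVD) gives two users of a multiple-input multiple-output (MIMO) non-orthogonal multiple access (NOMA) system $S$ common subchannels. Their gains are set by the generalized singular values (GSVs) of the two channels. For uncorrelated Rician fading, Rao, Ding, Cumanan and Dai derived a deterministic equivalent of the Cauchy transform of the mean GSV distribution, without an error estimate. This paper proves that the distribution function itself is within $13/S$ of its deterministic equivalent at every point. The bound holds for all line-of-sight matrices and all antenna numbers with $S\ge1$. For independent Rician channels with arbitrary positive definite transmit and receive correlation matrices, the bound is $25/S$. The order $1/S$ is optimal, since the error is at least $1/(\pi^2S)$ for square uncorrelated Rayleigh channels. Explicit error bounds follow for the Cauchy transform, the average rates and the mean number of subchannels in outage.
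\end{abstract}

\begin{IEEEkeywords}
Deterministic equivalent, GSVD, Kolmogorov distance, linearization, MIMO, NOMA, Rician fading.
\end{IEEEkeywords}

\section{Introduction}
Multiple-input multiple-output (MIMO) transmission and non-orthogonal multiple access (NOMA) together let a base station serve several users on the same resources. For two users, the generalized singular value decomposition (GSVD) diagonalizes both channels at once. The rates on the resulting common subchannels are functions of the generalized singular values (GSVs). For Rayleigh fading, the distribution of the GSVs was studied in \cite{Chen,ChenDing}. Rao, Ding, Cumanan and Dai \cite{Rao} added line-of-sight (LoS) components to both channels. Their main result is a fixed-point system that approximates the Cauchy transform of the mean GSV distribution as the antenna numbers grow. It comes without a rate of convergence, and it uses an auxiliary parameter when the base station has more antennas than either user.

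The difficulty in quantifying this approximation is that the LoS matrices are arbitrary, so nothing is known in advance about the shape of the spectrum. Deterministic equivalents for Rician Gram matrices go back to \cite{HLN,Dumont}, and a limit law covering Fisher matrices with one noncentral factor is given in \cite{Zhou}. Error rates for generally correlated Rayleigh channels were recently obtained in \cite{Zhuang}. The error estimates of \cite{Dumont,Zhuang} assume proportional dimensions and bounded norms, and they apply to smooth statistics. The local law of \cite{Hu} for noncentral covariance matrices reaches fine scales, but near regular edges and with a loss of $N^{\varepsilon}$ in dimension $N$. For the mean distribution function, the order $1/N$ is known for centered ensembles such as the Gaussian and Laguerre unitary ensembles and Wigner matrices \cite{GT1,GT2}. This order cannot be reached by averaging a bound on the maximal counting error of one realization, because that error already grows like $\log N$ in the Jacobi ensemble of Rayleigh GSVs \cite{DaiLu}. We are not aware of an earlier bound of order $1/N$ that allows an arbitrary mean.

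Our proof replaces free noise by Gaussian noise in continuous time. Interpolation between the two models is due to \cite{CGP,BBvH}, and a Brownian version is used in \cite{WLZ}. It is also related to the method of characteristics for Dyson Brownian motion \cite{HL}. The new steps are an inequality that bounds the It\^o drift without any stability assumption, and a choice of spectral parameters for which the expected total drift is bounded by a constant. The contributions are the following.
\begin{itemize}
\item For independent Rician channels with $S\ge1$ common subchannels, the mean GSV distribution function is within $13/S$ of its deterministic equivalent in the model of \cite{Rao}. With positive definite Kronecker correlation it is within $25/S$. No condition is placed on the LoS matrices or on the ratios of the antenna numbers.
\item One system of four scalar equations describes all these cases. It has no auxiliary parameter, and its positive solution is unique.
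\item Explicit error bounds are derived for average rates and outage. The order $1/S$ is shown to be optimal.
\end{itemize}

\section{System Model}
A base station with $N$ antennas serves two users with $M_1$ and $M_2$ antennas. The channel of user $k$ is
\begin{equation}\label{model}
\m H_k=\Hb_k+\m R_k^{1/2}\m W_k\m T_k^{1/2}\in\mathbb C^{M_k\times N},\qquad k=1,2.
\end{equation}
The LoS matrices $\Hb_k$ are deterministic and arbitrary. The correlation matrices $\m R_k,\m T_k$ are deterministic and positive definite. The entries of $\m W_1,\m W_2$ are independent $\mathcal{CN}(0,1)$ variables. The model of \cite{Rao} has $\m R_k=\m I$ and $\m T_k=\m I$.

We assume $M_1+M_2>N$, since otherwise there is no common subchannel. Almost surely, the pencil $\m H_1^H\m H_1-x\m H_2^H\m H_2$ has $(N-M_1)^+$ zero eigenvalues, $(N-M_2)^+$ infinite eigenvalues, and
\[
S=\min\{M_1,N\}+\min\{M_2,N\}-N
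\]
eigenvalues $\omega_1,\dots,\omega_S$ in $(0,\infty)$. As in \cite{Rao}, the $\omega_j$ are called the GSVs. Their mean cumulative distribution function (CDF) and its Cauchy transform are
\[
F_\omega(x)=\frac1S\,\E\,\#\{j:\omega_j\le x\},\qquad G_\omega(z)=\int\frac{dF_\omega(x)}{z-x}.
\]
For fixed $x>0$, the determinant of the pencil is a nonzero polynomial in the real and imaginary parts of the channel entries. Hence $F_\omega$ is continuous.

Let $l_1,l_2>0$ be power allocation coefficients with $l_1+l_2=1$. Let $\rho_k$ be the signal-to-noise ratio of user $k$, including path loss and long-term power normalization. With successive interference cancellation at user 1, the rates assigned in \cite{Rao} to a common subchannel with GSV $x$ are
\[
f_1(x)=\log\Big(1+\frac{l_1\rho_1x}{1+x}\Big),\qquad f_2(x)=\log\Big(1+\frac{l_2\rho_2}{1+x+l_1\rho_2}\Big).
\]
The average rates are $R_k=S\int f_k\,dF_\omega$.

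Below, $\HH$ is the open upper half-plane, $\m 1$ is the all-one vector and $\m e_k$ is a coordinate vector. The number of negative eigenvalues is denoted by $n_-(\cdot)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

\section{Performance Analysis}
\subsection{The Deterministic Equivalent and Its Accuracy}
For $p>0$, consider the equations
\begin{equation}\label{sys}
\delta_k=\Tr(\m T_k\m\Theta),\qquad \gamma_k=\Tr(\m R_k\m E_k),\qquad k=1,2,
\end{equation}
where
\begin{equation}\label{sys2}
\begin{gathered}
\m Q_1=(p\m I+\delta_1\m R_1)^{-1},\qquad \m Q_2=(\m I+\delta_2\m R_2)^{-1},\\
\m\Theta=\Big(\sum_{k=1}^2\big(\gamma_k\m T_k+\Hb_k^H\m Q_k\Hb_k\big)\Big)^{-1},\qquad
\m E_k=\m Q_k-\m Q_k\Hb_k\m\Theta\Hb_k^H\m Q_k .
\end{gathered}
\end{equation}

\begin{theorem}\label{main}
Assume the model \eqref{model} with $M_1+M_2>N$.

(a) For every $p>0$, the system \eqref{sys} has exactly one solution with $\delta_1,\delta_2,\gamma_1,\gamma_2>0$. There is a unique CDF $\bar F$ on $(0,\infty)$ whose Cauchy transform $\bar G$ satisfies
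\begin{equation}\label{Gbar}
\bar G(-p)=-\frac1S\Big(\Tr\m E_1-\frac{(M_1-N)^+}{p}\Big),\qquad p>0.
\end{equation}

(b) The function $\bar F$ is continuous, and
\begin{equation}\label{bound}
\sup_{x>0}|F_\omega(x)-\bar F(x)|\le\frac{c_0}{S},\qquad
c_0=\begin{cases}13,&\m T_1=\m T_2,\\ 25,&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{Amain}, which uses the next two subsections.
\end{proof}

\begin{remark}
For identity correlation matrices, \eqref{sys} is the system of \cite[Theorem 3]{Rao} at $z=-p$, after taking traces. In the notation used there, $\Tr\m E_{1,2}=\delta_1=\delta_2$, $\Tr\m E_{1,1}=-\gamma_1$ and $\Tr\m E_{2,2}=-\gamma_2$. It is also the system of \cite[Theorem 6]{Rao} with the auxiliary parameter set to zero. Thus $\bar F$ is the distribution computed in \cite{Rao}.
\end{remark}

\subsection{Linearization Trick}
For $x>0$, let
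\begin{equation}\label{lin}
\m K(x)=\begin{pmatrix}-x\m I_{M_1}&\m O&\m H_1\\ \m O&\m I_{M_2}&\m H_2\\ \m H_1^H&\m H_2^H&\m O\end{pmatrix}.
\end{equation}
The Schur complement of the first two diagonal blocks is $x^{-1}\m H_1^H\m H_1-\m H_2^H\m H_2$. By Sylvester's law of inertia,
\begin{equation}\label{inertia}
n_-(\m K(x))=\max\{M_1,N\}+\#\{j:\omega_j<x\}.
\end{equation}

We therefore study $\E\,n_-(\m K)$, and do so for a wider class of matrices. Let the indices $1,\dots,m$ be divided into pairs $\{k,k'\}$, so that $k'\ne k$ and $k''=k$. Let $\m A$ be a Hermitian $d\times d$ matrix. Let $\m C_k\in\mathbb C^{d\times d_k}$ be nonzero, put $\m P_k=\m C_k\m C_k^H$, and assume $\m P=\sum_k\m P_k\succ0$. Given variances $\sigma_k=\sigma_{k'}\ge0$, define
\begin{equation}\label{gen}
\m K=\m A+\sum_{k=1}^m\sqrt{\sigma_k}\,\m C_k\m W_k\m C_{k'}^H .
\end{equation}
Here $\m W_k$ has independent $\mathcal{CN}(0,1)$ entries, $\m W_{k'}=\m W_k^H$, and different pairs are independent.

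The matrix \eqref{lin} has this form with $m=4$, $1'=3$, $2'=4$, $\sigma_k=1$ and
\begin{equation}\label{Pk}
\begin{aligned}
\m P_1&=\bd\{\m R_1,\m O,\m O\},&\m P_2&=\bd\{\m O,\m R_2,\m O\},\\
\m P_3&=\bd\{\m O,\m O,\m T_1\},&\m P_4&=\bd\{\m O,\m O,\m T_2\}.
\end{aligned}
\end{equation}
If $\m T_1=\m T_2$, stacking the two Gaussian matrices gives a representation with $m=2$.

\subsection{The Approach to Bound the Error}
The argument has four steps:
\begin{itemize}
\item Define a deterministic equivalent of the log-determinant of $\m K$, with one spectral parameter for each index.
\item Connect it to the random log-determinant by a diffusion, and bound the drift.
\item Choose the spectral parameters so that they resolve a bounded number of eigenvalues, and integrate the drift.
\item Bound $n_-$ from both sides by linear functionals of the log-determinant.
\end{itemize}

For $\m w\in\HH^m$, write $\eta_k=\im w_k$ and
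\[
\m G=\Big(\m A-\sum_kw_k\m P_k\Big)^{-1},\qquad g_k(\m w)=\Tr(\m P_k\m G),\qquad
L_{\m A}(\m w)=-\Tr\log\Big(\m A-\sum_kw_k\m P_k\Big).
\]
The matrix inside the principal logarithm has its spectrum in the open lower half-plane. Hence $L_{\m A}$ is holomorphic, $0<\im L_{\m A}<\pi d$, and $\partial_kL_{\m A}=g_k$.

\begin{lemma}\label{fix}
Let $\m z\in\HH^m$, $y_k=\im z_k$ and $s_k=s_{k'}\ge0$. The equations
\begin{equation}\label{sub}
w_k=z_k+s_kg_{k'}(\m w),\qquad k=1,\dots,m,
\end{equation}
have a unique solution in $\HH^m$, and iteration from $\m w=\m z$ converges to it. The solution is smooth in $(\m A,\m s,\m z)$ and holomorphic in $\m z$, with $\im g_k>0$ and $\eta_k\ge y_k$. The function
\[
\cL(\m A,\m s,\m z)=L_{\m A}(\m w)-\frac12\sum_ks_kg_k(\m w)g_{k'}(\m w)
\]
satisfies
\begin{equation}\label{dL}
d\cL=-\Tr(\m G\,d\m A)+\sum_kg_k\,dz_k+\frac12\sum_kg_kg_{k'}\,ds_k .
\end{equation}
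\end{lemma}
\begin{proof}
See Appendix \ref{Afix}.
\end{proof}

The deterministic equivalent of $L_{\m K}(\m z)$ is $\bar L(\m z)=\cL(\m A,\boldsymbol\sigma,\m z)$. To compare the two, let $t_*=\max_k\sigma_k$. Replace each $\m W_k$ by a matrix Brownian motion $\m W_k(\cdot)$ that has the law of $\m W_k$ at time one. For $0\le t\le t_*$, put
\[
s_k(t)=\min\{\sigma_k,t_*-t\},\qquad
\m K_t=\m A+\sum_k\m C_k\m W_k(\sigma_k-s_k(t))\m C_{k'}^H,\qquad
\cL_t(\m z)=\cL(\m K_t,\m s(t),\m z).
\]
Then $\cL_0=\bar L$, and $\cL_{t_*}$ has the law of $L_{\m K}$. Call $k$ \emph{active} at time $t$ if $\sigma_k>t_*-t$. With $\m w$ evaluated at $(\m K_t,\m s(t),\m z)$, define
\[
\theta_t(\m z)=\max_{k\ \mathrm{active}}\frac1{\eta_k\eta_{k'}},\qquad 0<t<t_* .
\]
The next lemma is the central estimate. Its constants involve neither $\m A$ nor the dimensions.

\begin{lemma}\label{drift}
Let all $\sigma_k$ be positive, and let $\Delta_t(\m z)$ be the It\^o drift of $\cL_t(\m z)$.

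(a) The process $\cL_t-\int_0^t\Delta_u\,du$ is a martingale, $\Delta_t$ is holomorphic in $\m z$, and $|\Delta_t|\le m\theta_t/4$.

(b) The process $\im\big(\partial_j\cL_t-\int_0^t\partial_j\Delta_u\,du\big)$ is a continuous local martingale. Its quadratic variation grows at rate at most $\theta_t\eta_{j'}/(4s_jy_j)$.

(c) For every set $\mathcal J$ of indices, $\big|\sum_{j\in\mathcal J}\partial_j\Delta_t(\ii\m1)\big|\le\frac{3m}2\theta_t(\ii\m1)$.
\end{lemma}
\begin{proof}
See Appendix \ref{Adrift}.
\end{proof}

Part (a) gives the crude bound $|\E L_{\m K}-\bar L|\le mt_*/(4\min_ky_k^2)$. By continuity, this also holds when some $\sigma_k$ vanish. Let $\m K^{(\ell)}$ be the \emph{enlarged model}, in which $\m A,\m C_k,\sigma_k$ are replaced by $\m A\otimes\m I_\ell$, $\m C_k\otimes\m I_\ell$, $\sigma_k/\ell$. It has the same solution $\m w$, and its deterministic equivalent is $\ell\bar L$. The crude bound yields
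\begin{equation}\label{limit}
\ell^{-1}\E L_{\m K^{(\ell)}}\longrightarrow\bar L\qquad(\ell\to\infty)
\end{equation}
locally uniformly on $\HH^m$, and hence with all derivatives. In particular, $0\le\im\bar L\le\pi d$.

Let $\nu_\ell$ be $\ell^{-1}$ times the expected counting measure of the eigenvalues of $(\m P\otimes\m I_\ell)^{-1}\m K^{(\ell)}$. These eigenvalues are real, and the second moment of $\nu_\ell$ does not depend on $\ell$. By \eqref{limit}, $\nu_\ell$ converges weakly to the measure $\bar\nu$ determined by
\[
\int\frac{d\bar\nu(\lambda)}{\lambda-\zeta}=\sum_k\partial_k\bar L(\zeta\m1),\qquad\zeta\in\HH .
\]

The crude bound blows up near the real axis. The next two lemmas replace it by a constant at a suitable point.

\begin{lemma}\label{scale}
Let all $\sigma_k$ be positive. For almost every $\xi\in\mathbb R$, there is $\m y\in(0,\infty)^m$ such that
\[
y_k\im\partial_k\bar L(\xi\m1+\ii\m y)\le5\quad\text{for all }k,
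\]
with equality whenever $\sigma_k>y_ky_{k'}$.
\end{lemma}
\begin{proof}
See Appendix \ref{Ascale}.
\end{proof}

\begin{lemma}\label{exit}
Let $m\le4$ and let all $\sigma_k$ be positive. Suppose that $\im\partial_k\bar L(\ii\m1)=5$ whenever $\sigma_k>1$. Then $\E\int_0^{t_*}\theta_t(\ii\m1)\,dt\le1.1$.
\end{lemma}
\begin{proof}
See Appendix \ref{Aexit}.
\end{proof}

\begin{theorem}\label{count}
In the model \eqref{gen}, let $m\le4$ and let all $\sigma_k$ be positive. For every $\xi\in\mathbb R$,
\[
\big|\E\,n_-(\m K-\xi\m P)-\bar\nu((-\infty,\xi))\big|\le6.1\,m .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{Acount}.
\end{proof}

\begin{remark}
Theorem \ref{count} is not specific to the GSVD. With $m=2$ and $\m C_1=\m C_2=\m I$, it covers the Gaussian unitary ensemble plus an arbitrary Hermitian matrix. The case $\m A=\m O$ has the order found in \cite{GT1}.
\end{remark}

\subsection{The Results of Average Rates and Outage}
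The approximate rates are $\bar R_k=S\int f_k\,d\bar F$. Writing each logarithm as an integral of $1/(p+x)$, as in \cite[Theorem 8]{Rao}, gives
\[
\bar R_1=S\log(1+l_1\rho_1)+S\int_{1/(1+l_1\rho_1)}^1\bar G(-p)\,dp,\qquad
\bar R_2=-S\int_{1+l_1\rho_2}^{1+\rho_2}\bar G(-p)\,dp .
\]

\begin{theorem}\label{rates}
Under the assumptions of Theorem \ref{main}, every $f$ with finite total variation $V(f)$ on $(0,\infty)$ satisfies
\begin{equation}\label{BV}
\Big|\E\sum_{j=1}^Sf(\omega_j)-S\int f\,d\bar F\Big|\le c_0V(f).
\end{equation}
In particular,
\[
|R_1-\bar R_1|\le c_0\log(1+l_1\rho_1),\qquad |R_2-\bar R_2|\le c_0\log\frac1{l_1},\qquad
|G_\omega(z)-\bar G(z)|\le\frac{\pi c_0}{2S|z|}\quad(\re z<0).
\]
For either user and any target rate, the mean number of common subchannels below the target is within $c_0$ of the value predicted by $\bar F$.
\end{theorem}
\begin{proof}
The function $F_\omega-\bar F$ is continuous and vanishes at $0$ and $\infty$. Integration by parts and \eqref{bound} give \eqref{BV}. The functions $f_k$ are monotone, with $V(f_1)=\log(1+l_1\rho_1)$ and $V(f_2)\le\log(1/l_1)$. Their outage indicators therefore have variation at most one. For $\re z<0$, the variation of $(z-x)^{-1}$ is at most $\int_0^\infty(|z|^2+x^2)^{-1}dx=\pi/(2|z|)$.
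\end{proof}

\section{The Special Case of Rayleigh Fading}
Square Rayleigh channels show that only the constant in \eqref{bound} can be improved.

\begin{theorem}\label{lower}
Let $M_1=M_2=N$, $\Hb_k=\m O$ and $\m R_k=\m T_k=\m I$. Then $S=N$, and for every $N\ge1$,
\[
\frac1{\pi^2S}\le\sup_{x>0}|F_\omega(x)-\bar F(x)|\le\frac{13}S .
\]
\end{theorem}
\begin{proof}
The system \eqref{sys} gives $\delta_1=\delta_2=\sqrt p$ and $\bar G(-p)=-1/(p+\sqrt p)$. This is the Cauchy transform of the density $1/(\pi\sqrt x(1+x))$. With $u=x/(1+x)$, it follows that $\bar F(x)=\frac2\pi\arcsin\sqrt u\ge\frac2\pi\sqrt u$.

The variables $u_j=\omega_j/(1+\omega_j)$ form the Jacobi unitary ensemble with density proportional to $\prod_{j<l}(u_j-u_l)^2$ on $[0,1]^N$. Its one-point function is $\sum_{n<N}(2n+1)P_n(2u-1)^2$, where $P_n$ is the Legendre polynomial \cite[Chs.~3 and 5]{Forrester}. Since $|P_n|\le1$, this is at most $N^2$, so $F_\omega(x)\le Nu$. At $u=(\pi N)^{-2}$ we obtain $\bar F(x)-F_\omega(x)\ge1/(\pi^2N)$. The upper bound is Theorem \ref{main}.
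\end{proof}

\section{Conclusion}
For two independent Rician channels, the deterministic equivalent predicts the mean number of GSVs below any threshold to within $13$ when the transmit correlation is common, and to within $25$ for general positive definite Kronecker correlation. This turns the asymptotic result of \cite{Rao} into a finite-size bound of optimal order that is uniform in the channel parameters. The constants have not been optimized, and \eqref{bound} is informative only when $S>c_0$.

\appendices
\section{Proof of Lemma \ref{fix}}\label{Afix}
For $\m w\in\HH^m$, put
\[
\m C_\eta=[\sqrt{\eta_1}\m C_1,\dots,\sqrt{\eta_m}\m C_m],\qquad \Gh=\m C_\eta^H\m G\m C_\eta .
\]
Let $\m\Pi_k$ be the projection onto the $k$th block of $\bigoplus_k\mathbb C^{d_k}$. The resolvent identity gives $\m G-\m G^H=2\ii\,\m G\m C_\eta\m C_\eta^H\m G^H$. Hence $\im g_k>0$ and
\begin{equation}\label{ward}
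\Gh\Gh^H=\frac{\Gh-\Gh^H}{2\ii},\qquad\text{so that }2\Gh-\ii\m I\text{ is unitary.}
\end{equation}
Thus $\|\Gh\|\le1$. Since $\eta_kg_k=\Tr(\m\Pi_k\Gh)$, we have $|g_k|\le d_k/\eta_k$.

As in \cite{HRS}, we use the Earle--Hamilton theorem \cite{EH}. A holomorphic map of a bounded domain in $\mathbb C^m$ into a compact subset of that domain strictly contracts the Carath\'eodory metric. It has a unique fixed point, all iterates converge to that point, and the derivative there has spectral radius less than one.

For every large $r$, the right side of \eqref{sub} maps the domain $\{\m w:\eta_k>y_k/2,\ |w_k-z_k|<r\text{ for all }k\}$ into its compact subset
\[
\{\m w:\eta_k\ge y_k,\ |w_k-z_k|\le2s_kd_{k'}/y_{k'}\text{ for all }k\}.
\]
Every solution in $\HH^m$ lies in this subset. This proves existence, uniqueness and convergence. The implicit function theorem gives the stated regularity, including at $s_k=0$. Finally, differentiate $\cL$ and substitute $dw_k=dz_k+g_{k'}ds_k+s_kdg_{k'}$. The terms containing $dg_k$ cancel, which leaves \eqref{dL}.

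\section{Proof of Lemma \ref{drift}}\label{Adrift}
Fix $0<t<t_*$, so that all $s_k=s_k(t)$ are positive. All quantities are evaluated at $(\m K_t,\m s(t),\m z)$, with the notation of Appendix \ref{Afix}.

\emph{1) The linearized equation.} For $\m v\in\mathbb C^m$, put
\[
\m V=\sum_kv_k\m\Pi_k,\qquad \m V'=\sum_kv_k\m\Pi_{k'},\qquad \m D_{\m v}=\m V\Gh-\Gh^H\m V' .
\]
Define the $m\times m$ matrices $\m J$ and $\m B$ by
\[
(\m J\m v)_k=v_{k'},\qquad(\m B\m v)_k=\frac{\eta_k\eta_{k'}}{s_k}v_k-\Tr(\m\Pi_{k'}\Gh\m V\Gh).
\]
Differentiate \eqref{sub} at fixed $\m s$, write $dw_k=\eta_kv_k$, and multiply by $\eta_{k'}/s_k$. This gives
\begin{equation}\label{linear}
(\m B\m v)_k=\frac{\eta_{k'}}{s_k}\,dz_k-\eta_{k'}\Tr(\m G\m P_{k'}\m G\,d\m A).
\end{equation}
Let $a_k=\eta_k\im g_k$. By \eqref{ward}, $a_k=\Tr(\m\Pi_k\Gh\Gh^H)$, and therefore
\[
\|\m D_{\m v}\|_F^2=\sum_k(a_k+a_{k'})|v_k|^2-2\re\Tr\big((\m V')^H\Gh\m V\Gh\big).
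\]
The imaginary part of \eqref{sub} gives $\eta_k\eta_{k'}/s_k-a_k=\eta_ky_{k'}/s_k$. Consequently, for every $\m v$,
\begin{equation}\label{accretive}
\re(\m v^H\m B\m v)=\frac12\|\m D_{\m v}\|_F^2+\sum_k\frac{\eta_ky_{k'}+\eta_{k'}y_k}{2s_k}|v_k|^2 .
\end{equation}
In particular, $\m B$ is invertible.

\emph{2) The noise is controlled by $\m D_{\m v}$.} Consider the Hermitian matrices on $\bigoplus_k\mathbb C^{d_k}$ supported on the blocks $(k,k')$. Choose a Frobenius-orthonormal basis $\{\m X_a\}$ of this real space, with each $\m X_a$ supported on one pair. Define a matrix $\m U$ with $m$ columns by $U_{al}=\Tr(\Gh\m\Pi_l\Gh\m X_a)$. Then
\[
\|\m U\m v\|^2=\sum_k\|\m\Pi_k\Gh\m V\Gh\m\Pi_{k'}\|_F^2 .
\]
We have $\m\Pi_k\m D_{\m v}\m\Pi_{k'}=v_k\m\Pi_k(\Gh-\Gh^H)\m\Pi_{k'}$. Together with \eqref{ward}, this gives
\[
\m\Pi_k\Gh\m V\Gh\m\Pi_{k'}
=\m\Pi_k\Gh\m D_{\m v}\m\Pi_{k'}+v_k\m\Pi_k\Gh\Gh^H\m\Pi_{k'}
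=\m\Pi_k\Big(\Gh-\frac\ii2\m I\Big)\m D_{\m v}\m\Pi_{k'} .
\]
Since $2\Gh-\ii\m I$ is unitary,
\begin{equation}\label{noise}
\|\m U\m v\|\le\tfrac12\|\m D_{\m v}\|_F .
\end{equation}
Let $\bar{\m v}$ be the complex conjugate of $\m v$. The definition gives $\m D_{\m J\bar{\m v}}=-\m D_{\m v}^H$, so $\|\m U\m J\bar{\m v}\|\le\frac12\|\m D_{\m v}\|_F$ as well. For any vector $\m h$, take $\m v=\m B^{-1}\m J\m U^T\m h$ in \eqref{accretive}:
\[
\tfrac12\|\m D_{\m v}\|_F^2\le|\m v^H\m J\m U^T\m h|=|(\m U\m J\bar{\m v})^T\m h|\le\tfrac12\|\m D_{\m v}\|_F\|\m h\| .
\]
Thus $\|\m D_{\m v}\|_F\le\|\m h\|$, and \eqref{noise} yields
\begin{equation}\label{half}
\|\m U\m B^{-1}\m J\m U^T\|\le\tfrac12 .
\end{equation}
This holds however large $\|\m B^{-1}\|$ may be.

\emph{3) Proof of (a).} If $\m X_a$ belongs to the pair $\{k,k'\}$, put $\beta_a=(\eta_k\eta_{k'})^{-1/2}$ and $\m\Xi_a=\beta_a\m C_\eta\m X_a\m C_\eta^H$. Call $a$ active when $k$ is active. The matrix $\m\Xi_a$ does not depend on $\boldsymbol\eta$, and
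\[
d\m K_t=\sum_{a\ \mathrm{active}}\m\Xi_a\,d\mathsf b_a,\qquad
\eta_l\Tr(\m G\m P_l\m G\m\Xi_a)=\beta_aU_{al},
\]
where the $\mathsf b_a$ are independent standard real Brownian motions. By \eqref{dL}, the derivative of $\cL$ in the direction $\m\Xi_a$ is $-\Tr(\m G\m\Xi_a)$. To differentiate again, use
\[
d\m G=-\m G\,d\m A\,\m G+\sum_l\m G\m P_l\m G\,dw_l
\]
and \eqref{linear}. The second derivative is
\[
\Tr(\m G\m\Xi_a\m G\m\Xi_a)+\beta_a^2[\m U\m B^{-1}\m J\m U^T]_{aa}.
\]
The first terms, summed over the basis elements of one pair, equal $2g_kg_{k'}$. In It\^o's formula they cancel the contribution of $ds_k=ds_{k'}=-dt$ in \eqref{dL}. Hence
\[
\Delta_t=\frac12\sum_{a\ \mathrm{active}}\beta_a^2[\m U\m B^{-1}\m J\m U^T]_{aa}.
\]
The matrix in \eqref{half} has rank at most $m$, so its trace norm is at most $m/2$. Therefore $|\Delta_t|\le m\theta_t/4$. The drift is holomorphic in $\m z$, being a linear combination of derivatives of $\cL$ in $(\m A,\m s)$. The stochastic integral is a martingale because $\|\m G\|\le\|(\sum_ky_k\m P_k)^{-1}\|$.

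\emph{4) Proof of (b).} Derivatives in $\m z$ commute with those in $(\m A,\m s)$, so the drift of $\partial_j\cL_t$ is $\partial_j\Delta_t$. Its coefficient of $d\mathsf b_a$ is $-\beta_a(\m U\m v)_a$, where $v_k=\eta_k^{-1}\partial w_k/\partial z_j$. By \eqref{linear}, $\m B\m v=(\eta_{j'}/s_j)\m e_j$. Then \eqref{accretive} gives
\[
\|\m D_{\m v}\|_F^2\le\frac{\eta_{j'}}{s_j}\big(2|v_j|-y_j|v_j|^2\big)\le\frac{\eta_{j'}}{s_jy_j}.
\]
The rate of the quadratic variation is at most $\theta_t\|\m U\m v\|^2$, and \eqref{noise} proves (b).

\emph{5) Proof of (c).} For $|\lambda|<1$, put $z_j=\ii(1+\lambda)/(1-\lambda)$ if $j\in\mathcal J$, and $z_j=\ii$ otherwise. Each $\eta_k$ is a positive harmonic function of $\lambda$. By Harnack's inequality, its values on $|\lambda|=1/3$ are at least half its value at $0$. On this circle, (a) gives $|\Delta_t|\le m\theta_t(\ii\m1)$. Cauchy's estimate bounds $|d\Delta_t/d\lambda|$ at $0$ by $3m\theta_t(\ii\m1)$. Since $dz_j/d\lambda=2\ii$ there for $j\in\mathcal J$, (c) follows.

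\section{Proof of Lemma \ref{scale}}\label{Ascale}
Put $\Psi_\xi(\m y)=-\re\bar L(\xi\m1+\ii\m y)$. Then $\partial\Psi_\xi/\partial y_k=\im\partial_k\bar L>0$. We first show that, for almost every $\xi$,
\begin{equation}\label{coercive}
\inf_{\m y}\Psi_\xi(\m y)>-\infty,\qquad\Psi_\xi(\m y)\to\infty\ \text{ as }\ \max_ky_k\to\infty .
\end{equation}

Fix $k$ and an integer $r\ge0$. The function $\zeta\mapsto\bar L(\zeta\m1+\ii r\m e_k)$ is holomorphic on $\HH$, with imaginary part in $[0,\pi d]$. Transferred to the unit disc, it belongs to the Hardy space $H^2$. By Fatou's theorem,
\[
\psi_{k,r}(\xi)=\lim_{\epsilon\downarrow0}\Psi_\xi(\epsilon\m1+r\m e_k)
\]
is finite almost everywhere. Under the Cauchy law $d\xi/(\pi(1+\xi^2))$, it has mean $\Psi_0(\m1+r\m e_k)$. By Parseval's identity, its variance equals that of the imaginary part, and so is at most $\pi^2d^2$.

The function $z_k\mapsto\partial_k\bar L$ maps $\HH$ into $\HH$. By the Nevanlinna representation, $y_k\im\partial_k\bar L$ is positive and nondecreasing in $y_k$. Hence $\Psi_0(\m1+r\m e_k)\to\infty$ as $r\to\infty$. Chebyshev's inequality gives $\psi_{k,r}\to\infty$ in probability. Since $\psi_{k,r}$ is nondecreasing in $r$, the convergence holds almost everywhere. By monotonicity, $\Psi_\xi(\m y)\ge\psi_{k,r}(\xi)$ whenever $y_k>r$. This proves both statements in \eqref{coercive}, the first by taking $r=0$.

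For such $\xi$, consider
\[
\Psi_\xi(\m y)+\frac52\sum_k\log^+\frac{\sigma_k}{y_ky_{k'}} .
\]
On each sublevel set, all $y_k$ are bounded above and all products $y_ky_{k'}$ are bounded away from zero. A minimizer therefore exists in $(0,\infty)^m$. Each pair occurs twice in the sum, so decreasing $\log y_k$ by $h$ increases the second term by at most $5h$. Thus $y_k\,\partial\Psi_\xi/\partial y_k\le5$ at the minimizer. If $\sigma_k>y_ky_{k'}$, the second term has derivative $-5$ in $\log y_k$, and equality holds.

\section{Proof of Lemma \ref{exit}}\label{Aexit}
All quantities are evaluated at $\m z=\ii\m1$. Put $b_k(t)=\im\partial_k\cL_t$. Then $\eta_k=1+s_kb_{k'}$, and in particular $\theta_t\le1$. Call $k$ \emph{large} if $\sigma_k>1$. Let $\tau$ be the first time at which $|b_k(t)-5|=2$ for some large $k$, or $\tau=t_*$ if there is no such time.

Fix $1\le\lambda\le t_*$, and let $t\le\tau_\lambda:=\min\{\tau,t_*-\lambda\}$. Every active index is then large and has $\eta_k\ge1+3(t_*-t)$. Hence
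\begin{equation}\label{early}
\int_0^{\tau_\lambda}\theta_t\,dt\le\int_\lambda^\infty\frac{dr}{(1+3r)^2}=\frac1{3(1+3\lambda)}\le\frac1{12}.
\end{equation}
Let $j$ be large. By Lemma \ref{drift}(c) and $m\le4$, the drift moves $b_j$ by at most $6/12=1/2$ up to time $\tau_\lambda$. On the same interval $s_j\ge1$, so $\eta_{j'}/s_j=1/s_j+b_j\le8$. By Lemma \ref{drift}(b), the martingale part of $b_j$ has quadratic variation at most $q=2/(3(1+3\lambda))$ at time $\tau_\lambda$.

A continuous local martingale that starts at zero and has quadratic variation at most $q$ reaches absolute value $a$ with probability at most $2e^{-a^2/(2q)}$. The event $t_*-\tau\ge\lambda$ forces one of at most four such martingales to reach $3/2$. Therefore
\[
\Pr\{t_*-\tau\ge\lambda\}\le8\exp\Big(-\frac{27}{16}(1+3\lambda)\Big)\le8e^{-5\lambda}.
\]
For $\lambda>t_*$ this probability is zero. By \eqref{early} and $\theta_t\le1$, we always have $\int_0^{t_*}\theta_t\,dt\le\frac1{12}+\max\{1,t_*-\tau\}$. The expectation of the right side is at most $\frac1{12}+1+\frac85e^{-5}<1.1$.

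\section{Proof of Theorem \ref{count}}\label{Acount}
Both terms in the theorem are left-continuous in $\xi$. It suffices to treat a point $\xi$ that is not an atom of $\bar\nu$ and for which Lemma \ref{scale} supplies a vector $\m y$. Put $\bar n=\bar\nu((-\infty,\xi))$. Make the substitutions
\[
\m A\to\m A-\xi\m P,\qquad\m C_k\to\sqrt{y_k}\,\m C_k,\qquad\sigma_k\to\sigma_k/(y_ky_{k'}).
\]
The random matrix becomes $\m K-\xi\m P$. By \eqref{sub}, its deterministic equivalent at $\m z$ is the former $\bar L$ at $(\xi+y_kz_k)_k$. From now on we use the new model. It satisfies the hypothesis of Lemma \ref{exit}, and
\begin{equation}\label{norm}
\sum_k\im\partial_k\bar L(\ii\m1)\le5m,\qquad\ell^{-1}\E\,n_-(\m K^{(\ell)})\to\bar n .
\end{equation}

For a holomorphic function $f$ on $\HH^m$, put $f'=\sum_k\partial_kf(\ii\m1)$ and
\[
\Lambda^\pm f=\im f(\ii\m1)-\re f'\pm\frac\pi2\im f' .
\]
Let $\lambda_j=\cot\phi_j$, with $0<\phi_j<\pi$, be the eigenvalues of $\m P^{-1/2}\m K\m P^{-1/2}$. We have
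\[
L_{\m K}(\zeta\m1)=-\log\det\m P-\sum_j\log(\lambda_j-\zeta),
\]
since both sides are continuous logarithms of the same function and agree at $\m K=\m O$. It follows that
\[
\Lambda^\pm L_{\m K}=\sum_j\Big(\phi_j-\sin\phi_j\cos\phi_j\pm\frac\pi2\sin^2\phi_j\Big).
\]
For $0\le\phi\le\pi/2$,
\[
0\le\phi-\sin\phi\cos\phi\le\frac\pi2\sin^2\phi .
\]
Indeed, the right side minus the middle vanishes at both endpoints, and its derivative $\sin\phi\,(\pi\cos\phi-2\sin\phi)$ is first positive and then negative. Apply this to $\phi_j$ when $\lambda_j\ge0$, and to $\pi-\phi_j$ when $\lambda_j<0$. The result is
\[
\Lambda^-L_{\m K}\le\pi n_-(\m K)\le\Lambda^+L_{\m K}.
\]
The same inequalities for $\m K^{(\ell)}$, with \eqref{limit} and \eqref{norm}, give $\Lambda^-\bar L\le\pi\bar n\le\Lambda^+\bar L$. Since $\Lambda^+\bar L-\Lambda^-\bar L\le5\pi m$,
\[
\pi|\E\,n_-(\m K)-\bar n|\le5\pi m+\max_\pm|\Lambda^\pm(\E L_{\m K}-\bar L)| .
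\]

By Lemma \ref{drift}(a), $\E L_{\m K}-\bar L=\E\int_0^{t_*}\Delta_t\,dt$. The drift has a deterministic bound on compact subsets of $\HH^m$, so $\Lambda^\pm$ may be moved inside the integral. Parts (a) and (c) of that lemma give
\[
|\Lambda^\pm\Delta_t|\le\frac m4\Big(1+6\sqrt{1+\pi^2/4}\Big)\theta_t(\ii\m1)\le\pi m\,\theta_t(\ii\m1).
\]
Lemma \ref{exit} now yields $|\E\,n_-(\m K)-\bar n|\le5m+1.1m$.

\section{Proof of Theorem \ref{main}}\label{Amain}
\emph{1) Construction of $\bar F$ and the error bound.} The enlarged model of $\m K(x)$ is the matrix \eqref{lin} of a channel pair with $\ell M_1$, $\ell M_2$ and $\ell N$ antennas. This pair does not depend on $x$. Let $F^{(\ell)}$ be the mean CDF of its $\ell S$ GSVs, and let $\bar\nu_x$ be the measure $\bar\nu$ of $\m K(x)$. The enlarged model has measure $\ell\bar\nu_x$. Theorem \ref{count} at $\xi=0$ and \eqref{inertia} give
\[
\big|SF^{(\ell)}(x)+\max\{M_1,N\}-\bar\nu_x((-\infty,0))\big|\le\frac{6.1\,m}\ell,\qquad x>0.
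\]
Thus $F^{(\ell)}$ converges uniformly to
\[
\bar F(x):=\frac{\bar\nu_x((-\infty,0))-\max\{M_1,N\}}S .
\]
A uniform limit of continuous CDFs on $(0,\infty)$ is again such a CDF. Taking $\ell=1$, with $m=2$ if $\m T_1=\m T_2$ and $m=4$ otherwise, proves \eqref{bound} for this $\bar F$. It remains to identify its Cauchy transform, whose values on the negative axis determine it.

\emph{2) A regularized system.} Fix $p>0$ and use the matrices \eqref{Pk}. Let $\m Z$ be the matrix \eqref{lin} with its diagonal blocks set to zero. Put
\[
\m Y_\epsilon=\bd\{p\m I,\m I,\epsilon\m I\},\qquad\m P_5=\bd\{\m I,\m O,\m O\}.
\]
For $\m h=(\delta_1,\delta_2,\gamma_1,\gamma_2)$ with positive entries and $\epsilon\ge0$, let
\begin{equation}\label{Gh}
\m G=\Big(\E\m Z-\ii\m Y_\epsilon-\ii\sum_{k=1}^4h_k\m P_k\Big)^{-1}.
\end{equation}
By block inversion, the diagonal blocks of $\m G$ are $\ii\m E_1,\ii\m E_2,\ii\m\Theta$, where $\epsilon\m I$ is added to $\m\Theta^{-1}$ in \eqref{sys2}. The system \eqref{sys}, regularized in this way, reads $\ii h_k=\Tr(\m P_{k'}\m G)$.

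For $\epsilon>0$, choose $\kappa>0$ so that $\m P_6=\m Y_\epsilon-\kappa\sum_{k\le5}\m P_k\succ0$. Add $\{5,6\}$ as a pair with zero variance, and take $\m z=\ii(\kappa,\dots,\kappa,1)$. The iteration in Lemma \ref{fix} stays purely imaginary. It therefore yields a positive solution $\m h(\epsilon)$ of the regularized system, with $\ii h_k=w_k-z_k$. By \eqref{limit},
\begin{equation}\label{traces}
\ell^{-1}\E\Tr\big[(\m P_k\otimes\m I_\ell)(\m Z^{(\ell)}-\ii\m Y_\epsilon\otimes\m I_\ell)^{-1}\big]\to\Tr(\m P_k\m G),\qquad k\le5.
\end{equation}

\emph{3) Removing the regularization.} In this step, $C$ denotes constants independent of $\ell$ and $\epsilon$. Let $M=M_1+M_2$, and let $\m H$ be the $\ell M\times\ell N$ matrix obtained by stacking the enlarged channels. In law, $\m H=\m H'+\sqrt{c/\ell}\,\m W$. Here $c=\min_k\lambda_{\min}(\m R_k)\lambda_{\min}(\m T_k)$, and $\m W$ is standard Gaussian and independent of $\m H'$.

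A diagonal entry of $(\m H^H\m H)^{-1}$ is the inverse squared distance from one column to the span of the others. Given $\m H'$ and the other columns, this squared distance stochastically dominates $c/\ell$ times a Gamma variable of shape $\ell(M-N)+1$. Hence
\begin{equation}\label{inv}
\ell^{-1}\E\Tr(\m H^H\m H)^{-1}\le\frac N{c(M-N)} .
\end{equation}

Put $\m\Sigma=\bd\{p\m I,\m I\}^{-1/2}$ and $\m F=\m\Sigma\m H$. The two diagonal blocks of the inverse in \eqref{traces}, of sizes $\ell M$ and $\ell N$, are
\[
\ii\m\Sigma\big(\m I-\m F(\m F^H\m F+\epsilon\m I)^{-1}\m F^H\big)\m\Sigma,\qquad\ii(\m F^H\m F+\epsilon\m I)^{-1}.
\]
By \eqref{traces} and \eqref{inv}, $\m h(\epsilon)$ is bounded as $\epsilon\downarrow0$. Write the left side of \eqref{traces} for $k=5$ as $\ii\varphi_\ell(\epsilon)$. The same formulas give $|\varphi_\ell(\epsilon)-\varphi_\ell(0)|\le C\epsilon$. Diagonalizing the pencil gives
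\[
\varphi_\ell(0)=\frac1p\Big(M_1-(N-M_2)^+-S\int\frac{x\,dF^{(\ell)}(x)}{p+x}\Big)
=\frac{(M_1-N)^+}p+S\int\frac{dF^{(\ell)}(x)}{p+x}.
\]
Letting $\ell\to\infty$, we obtain
\begin{equation}\label{eps}
\Big|\Tr\m E_1(\epsilon)-\frac{(M_1-N)^+}p-S\int\frac{d\bar F(x)}{p+x}\Big|\le C\epsilon .
\end{equation}

Take a sequence $\epsilon\downarrow0$ along which $\m h(\epsilon)$ converges. The matrices $\m\Theta^{-1}$ are bounded by \eqref{sys2}. The matrices $\m\Theta$ are bounded because $\Tr(\m T_1\m\Theta)=\delta_1$. The limit therefore solves \eqref{sys}, with $\m\Theta\succ0$ and $\delta_1,\delta_2>0$.

Let $\m Q=\bd\{\m Q_1,\m Q_2\}$, and let $\Hb$ be the stacked LoS matrix. The limit $\m E=\m Q-\m Q\Hb\m\Theta\Hb^H\m Q$ is positive semidefinite and has rank at least $M-N>0$. Its diagonal blocks are $\m E_1$ and $\m E_2$, so $\gamma_1+\gamma_2>0$. The matrix inversion lemma then gives
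\[
\m E=\big(\m Q^{-1}+\Hb(\gamma_1\m T_1+\gamma_2\m T_2)^{-1}\Hb^H\big)^{-1}\succ0,
\]
so both $\gamma_k$ are positive. By \eqref{eps}, this solution satisfies \eqref{Gbar}.

\emph{4) Uniqueness.} We use a comparison argument of the type in \cite{HLN,Dumont}. Let $\m h,\m h^\circ$ be positive solutions, with matrices $\m G,\m G^\circ$ from \eqref{Gh} at $\epsilon=0$. Put
\[
u_k=\frac{|h_k-h_k^\circ|}{\sqrt{h_kh_k^\circ}},\qquad
q_{kl}=\frac{h_l}{h_k}\|\m C_{k'}^H\m G\m C_l\|_F^2,\qquad
q^\circ_{kl}=\frac{h^\circ_l}{h^\circ_k}\|\m C_l^H\m G^\circ\m C_{k'}\|_F^2 .
\]
The resolvent identity and the Cauchy--Schwarz inequality give $u_k\le\sum_l(q_{kl}q_{kl}^\circ)^{1/2}u_l$. Taking imaginary parts in the two systems gives
\[
\sum_lq_{kl}=1-h_k^{-1}\|\m C_{k'}^H\m G\m Y_0^{1/2}\|_F^2,\qquad\sum_lq^\circ_{kl}\le1 .
\]
Suppose that $u=\max_ku_k>0$. For $k=3,4$, the first sum is less than one, because the diagonal block $\ii\m E_{k'}$ of $\m G$ is invertible. Hence $u_3,u_4<u$. For $k=1,2$, either the first sum is less than one, or $\m C_{k'}^H\m G\m Y_0^{1/2}=\m O$. In the latter case $q_{k1}=q_{k2}=0$, and so $u_k\le\max\{u_3,u_4\}$. In both cases $u_k<u$, which is a contradiction. Thus $\m h=\m h^\circ$, and the proof is complete.

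\end{document}
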